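\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\m}{\mathrm{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\pd}{\,\mathrm{d}}

\title{Analysis of corrected Fokker--Planck approximations of arbitrary order for stochastic reaction networks near a stable equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor-structured parametric analysis replaces the stationary chemical master equation by the chemical Fokker--Planck equation. For $N$ species in a volume $V$, the pointwise error of this step was estimated in [Liao, 2019] as $O(V^{-(N+1)/2})$, and as $O(V^{-(N+2)/2})$ under detailed balance. This paper shows that the error can be reduced to any order by adding a polynomial to the diffusion matrix, with the drift unchanged. We assume analytic propensities that are positive at a linearly stable equilibrium, and reaction vectors that generate $\mathbb Z^N$. No balance condition is needed. For large $V$, and distributions normalised on a small fixed neighbourhood of the equilibrium concentration, a correction of degree $K\le cV$ gives an error of at most $V^{-N/2}(C(K+1)/V)^{(K+1)/2}$. This is exponentially small in $V$ for $K=\lfloor cV\rfloor$. The bound extends to the whole state space for mass-action networks that also have a globally attracting equilibrium and satisfy a linear drift condition. The birth-death process shows that the power of $V$ is optimal for each fixed degree $K\ge1$.
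\end{abstract}

\section{Introduction}

\subsection{Stochastic modelling}

Consider $N$ species in a well-mixed volume $V$, subject to $M$ reactions. Reaction $j$ moves the vector of copy numbers $n\in\mathbb N^N$ to $n+\nu_j$ with propensity $\alpha_j(n)$. We fix a concentration $\phi\in(0,\infty)^N$ and write
\[
h=1/V,\qquad x=hn-\phi,\qquad \alpha_j(n)=Vf_j(x,h).
\]
Functions of $n$ and of $x$ are identified, and $x$ is called a \emph{state} if $n\in\mathbb N^N$. The stationary chemical master equation (CME) is $\cA_\m\pi=0$, where
\begin{equation}\label{cme}
\cA_\m p(x)=h^{-1}\sum_{j=1}^M\big[(f_jp)(x-h\nu_j)-(f_jp)(x)\big].
\end{equation}
Put $F=\sum_jf_j\nu_j$ and $a^0=\frac12\sum_jf_j\nu_j\nu_j^T$. For a symmetric matrix function $a$, let
\begin{equation}\label{fp}
\cA[a]p=-\partial_i(F_ip)+h\,\partial_i\partial_l(a_{il}p),
\end{equation}
with summation over repeated coordinate indices. The stationary chemical Fokker--Planck equation (CFPE) is $\cA[a^0]\pi=0$. It is the equation solved by the tensor-structured parametric analysis of \cite{lve}.

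The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(A1)] Each $f_j$ is real analytic near $(x,h)=(0,0)$, and $f_j(0,0)>0$.
\item[(A2)] $F(0,0)=0$, and all eigenvalues of $J=D_xF(0,0)$ have negative real part.
\item[(A3)] The vectors $\nu_1,\dots,\nu_M$ generate the group $\mathbb Z^N$.
\end{itemize}
Assumption (A1) covers mass-action, Michaelis--Menten and Hill kinetics. Assumption (A2) says that $\phi$ is a linearly stable equilibrium of the rate equation. Without (A3), the CME splits into unrelated equations on the cosets of a sublattice.

The matrix $\bar a=a^0(0,0)$ is positive definite, and so is the solution $\Sigma$ of $J\Sigma+\Sigma J^T+2\bar a=0$. We set
\[
|x|=(x^T\Sigma^{-1}x)^{1/2},\qquad B_r=\{x\in\mathbb R^N:|x|<r\}.
\]

\subsection{Corrected diffusion formalism}

Taylor's formula reads
\[
g(x-h\nu)-g(x)=-h\nu\cdot\nabla g(x)+h^2(\nu\cdot\nabla)^2\int_0^1(1-s)g(x-sh\nu)\pd s .
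\]
Apply it to $g=f_jp$ with $p=e^{-W/h}$, and put $u=\nabla W$. This gives the exact identity
\begin{equation}\label{exact}
\cA_\m p=\cA[\sa(u)]p,
\end{equation}
where
\begin{equation}\label{afun}
\sa(u)=\sum_{j}\nu_j\nu_j^T\int_0^1(1-s)f_j(x-sh\nu_j,h)\exp\Big(\int_0^s\nu_j\cdot u(x-th\nu_j,h)\pd t\Big)\pd s .
\end{equation}
Moreover, for every $a$,
\begin{equation}\label{res}
h\,p^{-1}\cA[a]p=\cE(u,a):=-(h\partial_i-u_i)F_i+(h\partial_i-u_i)(h\partial_l-u_l)a_{il}.
\end{equation}
The ansatz $e^{-W/h}$ goes back to Kubo, Matsuo and Kitahara \cite{kubo}. A series form of \eqref{exact} appears in Roberts et al.\ \cite{roberts}, who point out its drawback: the matrix depends on the unknown distribution.

We replace $\sa(u)-a^0$ by a polynomial computed from the network alone. Give each $x_i$ the \emph{weight} $1$ and give $h$ the weight $2$. For a formal power series $Q$ in $(x,h)$, let $Q_k$ be its part of weight $k$, and let $\Pi Q=Q-Q(0,h)$. The operator
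\[
\cL=(Hx)\cdot\nabla-h\,\bar a:\nabla^2,\qquad H=J+2\bar a\Sigma^{-1},
\]
preserves weights. Table \ref{tab} defines the correction $D_K$ and the corrected operator $\cA_K$. Step (s2) is a finite linear system that does not involve $V$, and it is uniquely solvable by Lemma \ref{alg}. Since $D_0=0$, the case $K=0$ is the CFPE.

\begin{table}[t]
\caption{Construction of the corrected CFPE of degree $K$.}\label{tab}
\hrule\medskip
\begin{itemize}
\item[\bf(s1)] Set $W_2=\frac12x^T\Sigma^{-1}x$.
\item[\bf(s2)] For $k=3,\dots,K+1$, put $u=\nabla(W_2+\dots+W_{k-1})$. Find the polynomial $W_k=\Pi W_k$ of weight $k$ such that $\Pi\big(\cL W_k+\cE(u,\sa(u))_k\big)=0$.
\item[\bf(s3)] With $u=\nabla(W_2+\dots+W_{K+1})$, let $D_K=\sum_{1\le k\le K}(\sa(u)-a^0)_k$.
\item[\bf(s4)] Set $a^K=a^0+D_K$ and $\cA_K=\cA[a^K]$.
\end{itemize}
\hrule
\end{table}

\subsection{Error identification}

We revisit three of the errors identified by Liao \cite{liao}. Constants depend on the network, and $V$ is assumed large.

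\paragraph{Modelling error.}
By comparing formal system-size expansions, following the moment analysis of \cite{grima}, Liao obtained the pointwise error $O(V^{-(N+1)/2})$ for the CFPE, and $O(V^{-(N+2)/2})$ under detailed balance \cite[Theorems 2.2 and 2.4]{liao}. Formal expansions of the distribution to higher order are given in \cite{thomas}. For Gaussian approximations in several dimensions, errors $O(V^{-1/2}\log V)$ have been proved in total variation \cite{blx1,blx2} and in Wasserstein distance \cite{grunberg}.

The idea of changing the diffusion coefficient is not new. H\"anggi et al.\ \cite{hanggi} used it to recover the correct exponential order of the stationary law in one dimension. Roberts et al.\ \cite{roberts} extend this to several dimensions, to first order in the departure from detailed balance. The closest work to ours is that of Braverman, Dai and Fang \cite{bdf}. They keep the drift, derive higher-order diffusion coefficients for one-dimensional chains, and prove error bounds for particular models. They state that they do not know how to generalise their construction to several dimensions.

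Our main result, Theorem \ref{main}, gives such a construction for every network satisfying (A1)--(A3). If $\pi_\m$ and $\pi_K$ are non-negative stationary solutions of the two equations, normalised on a small fixed ball $B_\delta$, then
\[
\max_{B_\delta}|\pi_\m(n)-\pi_K(n)|\le V^{-N/2}\Big(\frac{C(K+1)}V\Big)^{(K+1)/2},\qquad 0\le K\le cV .
\]
Thus the error is $O(V^{-(N+K+1)/2})$ for fixed $K$, and exponentially small for $K=\lfloor cV\rfloor$. The theorem also bounds the relative error. Its cases $K=0,1$ prove the two estimates of \cite{liao} in this normalisation, and Theorem \ref{third} shows that the uncorrected CFPE cannot do better in general.

The proof truncates a divergent series after about $cV$ terms. This device, and the use of a norm on formal series to justify it, come from analytic microlocal analysis \cite{sjostrand}; see \cite{deleporte} for a construction at a potential well. We prove the estimates needed here directly.

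\paragraph{Artificial boundary error.}
Convergence of the Dirichlet approximation as the domain grows is shown in \cite[Theorem 3.1]{liao}, without a rate. In Theorem \ref{dir} we show that a small fixed box of concentrations already gives an exponentially small boundary error. The bound above then holds on the whole state space, up to the stationary mass outside $B_\delta$. Proposition \ref{tail} gives conditions under which that mass is exponentially small.

\paragraph{Tensor approximation error.}
Rank bounds in the quantized tensor train (QTT) format are known for product-form distributions \cite{kazeev}, and for distributions assumed to be close to a short sum of Gaussians \cite[Section 6.1]{liao}. Proposition \ref{qtt} gives a bound for the distribution conditioned on $B_\delta$ under (A1)--(A3) alone.

\medskip
Section 5 contains two examples and a lower bound for each fixed degree.

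\section{Modelling error}

In the proofs we replace $x$ by $\Sigma^{-1/2}x$ and $\nu_j$ by $\Sigma^{-1/2}\nu_j$. Formulas \eqref{cme}--\eqref{res} and Table \ref{tab} keep their form. Now $\Sigma=I$, the norm $|\cdot|$ is Euclidean, and
\begin{equation}\label{lyap}
J+J^T=-2\bar a,\qquad H+H^T=2\bar a .
\end{equation}
The letters $C,c$ denote positive constants that may change from line to line. They never depend on $V$, on $K$, or on the solution under consideration.

\subsection{System-size expansion of the CME and the corrected CFPE}

We look for a formal series $W=\frac12x\cdot x+w$, where $w=\Pi w$ starts at weight $3$, such that
\begin{equation}\label{formal}
\Pi\,\cE(\nabla W,a)=0 .
\end{equation}
Here $a=\sa(\nabla W)$ for the CME, and $a=a^K$ for the corrected CFPE. Write $v=\nabla w$, $u=x+v$, $F=Jx+F'$ and $a=\bar a+a'$. Then $v$ and $F'$ start at weight $2$, and $a'$ starts at weight $1$. The terms of weight $2$ in \eqref{res} cancel by \eqref{lyap}, and we are left with
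\begin{equation}\label{split}
\cE(u,a)=\cL w+R,\qquad R=u\cdot F'-h\,\partial_iF'_i+v^T\bar av+(h\partial_i-u_i)(h\partial_l-u_l)a'_{il}.
\end{equation}
The series $R$ starts at weight $3$, and
\begin{equation}\label{tri}
R_k\text{ depends on $v$ and $a'$ only through their parts of weight at most }k-2 .
\end{equation}
Also, $\sa(u)_k$ involves only the parts of $u$ of weight at most $k$.

Let $\beta$ be the least eigenvalue of $\bar a$, and put $\tau=\beta/(18\operatorname{tr}\bar a)<1$. For a polynomial $q(x)$, let $\|q\|_\infty$ be its supremum on the unit ball of $\mathbb C^N$. If $Q_k=\sum_lh^lq_l(x)$ has weight $k\ge1$, define
\[
[Q_k]=\sum_l(\tau/k)^l\|q_l\|_\infty ,
\]
and let $[Q_0]=|Q_0|$. For $0<\rho<1$ put $\|Q\|=\sum_k\rho^k[Q_k]$. For vectors and matrices we take the maximum over the entries.

\begin{lemma}\label{alg}
\begin{itemize}
\item[(i)] The series of finite norm form a Banach algebra, and $\|h\partial_\omega Q\|\le3\rho\|Q\|$ for every unit vector $\omega$.
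\item[(ii)] If $g$ starts at weight $3$, there is exactly one series $w=\Pi w$ with $\Pi\cL w=\Pi g$. Its part $w_k$ depends only on $g_k$, and $\|\nabla w\|\le12(\beta\rho)^{-1}\|g\|$.
\item[(iii)] Let $L\ge1$, $z\in\mathbb C^N$ and $|z|\le\rho$. If $\zeta\in\mathbb C$ and $|\zeta|\le\tau\rho^2/L$, then $\sum_{k\le L}|Q_k(z,\zeta)|\le\|Q\|$. If $0<h\le\tau\rho^2/(4L)$ and $1\le k_0\le L$, then
\begin{equation}\label{tailsum}
\sum_{k=k_0}^L|Q_k(z,h)|\le\|Q\|\Big(\frac{|z|+\sqrt{k_0h}}{\rho\sqrt\tau}\Big)^{k_0}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The norm is submultiplicative because $\tau/k$ decreases in $k$. Let $q$ be homogeneous of degree $d\ge1$. Cauchy's estimate on a circle of radius $1/d$ gives
\begin{equation}\label{bern}
\|\partial_\omega q\|_\infty\le d(1+1/d)^d\|q\|_\infty\le3d\|q\|_\infty .
\end{equation}
The operator $h\partial_\omega$ raises the weight by one, and $d\le k$ in weight $k$. Hence $[h\partial_\omega Q_k]\le3\tau[Q_k]$.

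(ii) By \eqref{lyap}, $|e^{-tH}z|\le e^{-\beta t}|z|$ for $t\ge0$. On homogeneous polynomials of degree $d\ge1$, the operator $\cL_0=(Hx)\cdot\nabla$ therefore has the inverse
\[
\cL_0^{-1}q=\int_0^\infty q(e^{-tH}x)\pd t,\qquad \|\cL_0^{-1}q\|_\infty\le\frac{\|q\|_\infty}{\beta d}.
\]
On polynomials of weight $k$ that vanish at $x=0$, we have $\Pi\cL=(I-S)\cL_0$ with $S=\Pi\,h\,\bar a:\nabla^2\cL_0^{-1}$. Diagonalise $\bar a$ and use \eqref{bern} twice. The norm of $S$ is then at most
\[
\max_{1\le d\le k}\ \frac\tau k\cdot\frac{9d^2\operatorname{tr}\bar a}{\beta d}\le\frac12 .
\]
So $w_k$ exists, is unique, and satisfies $[\cL_0w_k]\le2[g_k]$. The polynomial $\partial_\omega w_k$ has weight $k-1$ and degree at most $k/2$ in $h$. Consequently
\[
[\partial_\omega w_k]\le\frac3\beta\Big(\frac k{k-1}\Big)^{k/2}[\cL_0w_k]\le\frac{12}\beta[g_k].
\]

(iii) By homogeneity, $|Q_k(z,\zeta)|\le[Q_k]\max(|z|,\sqrt{k|\zeta|/\tau})^k$. This gives the first claim. For the second, note that both $(|z|/\rho)^k$ and $(kh/(\tau\rho^2))^{k/2}$ are non-increasing for $1\le k\le L$. Indeed, consecutive terms of the latter sequence have ratio at most $(e/4)^{1/2}$.
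\end{proof}

\begin{lemma}\label{exist}
For each $\star\in\{\m,0,1,2,\dots\}$, equation \eqref{formal} has a unique solution $W^\star=\frac12x\cdot x+w^\star$, and its coefficients are real. There is $\rho>0$, independent of $\star$ and $K$, such that $\|\nabla w^\star\|\le1$ and $\|D_K\|\le1$. Moreover,
\begin{equation}\label{agree}
W^K_k=W^\m_k\qquad\text{for }k\le K+2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{tri} and Lemma \ref{alg}(ii), the real equations $\Pi\cL w_k=-\Pi R_k$ determine $w_3,w_4,\dots$ in turn. For the CME this is the recursion (s2). Thus $a^K$ and $a^\m:=\sa(\nabla W^\m)$ agree up to weight $K$, and \eqref{agree} follows from \eqref{tri} by induction.

We turn to the bounds. In this proof $C$ is also independent of $\rho$, which is taken small. Cauchy's estimates give
\[
\|f_j-f_j(0,0)\|\le C\rho,\qquad\|a^0-\bar a\|\le C\rho,\qquad\|F'\|\le C\rho^2 .
\]
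For $0\le s\le1$, the shift $x\mapsto x-sh\nu_j$ is the operator $\exp(-sh\nu_j\cdot\nabla)$. By Lemma \ref{alg}(i), it differs from the identity by at most $C\rho$ in norm.

Let $\mathcal V$ be the complete metric space of vector series $v$ that start at weight $2$ and satisfy $\|v\|\le\rho^{3/2}$. For $v,\tilde v\in\mathcal V$, formula \eqref{afun} and the algebra property give
\begin{equation}\label{alip}
\|\sa(x+v)-\bar a\|\le C\rho,\qquad\|\sa(x+v)-\sa(x+\tilde v)\|\le C\|v-\tilde v\| .
\end{equation}
Each operator $h\partial_i-u_i$ has norm at most $5\rho$. Estimating the four terms of $R$ in \eqref{split}, we get
\[
\|R(v)\|\le C\rho^3,\qquad\|R(v)-R(\tilde v)\|\le C\rho^{3/2}\|v-\tilde v\| .
\]
Consider the map $v\mapsto\nabla w$, where $\Pi\cL w=-\Pi R(v)$. By Lemma \ref{alg}(ii), its values have norm at most $C\rho^2$, and its Lipschitz constant is at most $C\rho^{1/2}$. For small $\rho$ it is a contraction of $\mathcal V$. By uniqueness its fixed point is $\nabla w^\m$.

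Truncation does not increase the norm. Hence $\|D_K\|\le\|a^\m-a^0\|\le C\rho$ and $\|a^K-\bar a\|\le C\rho$, uniformly in $K$. The constant map $v\mapsto a^K$ thus also satisfies \eqref{alip}. For small $\rho$, the same argument gives $\nabla w^K\in\mathcal V$ for every $K$.
\end{proof}

\subsection{Truncation of the expansion}

Fix $\rho$ as in Lemma \ref{exist}, so small that the $f_j$ are holomorphic near the set $|z|\le\rho$, $|\zeta|\le\rho^2$. Put
\[
L=\Big\lfloor\frac{\tau\rho^2}{4h}\Big\rfloor,\qquad\widehat W^\star=\sum_{k\le L}W^\star_k,\qquad P_\star=\exp(-\widehat W^\star/h).
\]
From now on $V$ is large and $K\le L-3$. We omit the index $\star$ in statements that hold both for $\star=\m$ and for $\star=K$.

\begin{lemma}\label{quasi}
There are $\delta_0,c_0>0$ with the following properties.
\begin{itemize}
\item[(i)] For complex $|z|\le2\delta_0$, the derivatives of $\widehat W$ and $a^K$ of any fixed order are uniformly bounded, and
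\[
|\widehat W(z,h)-\tfrac12z\cdot z|\le0.05|z|^2+h,\qquad|a^K(z,h)-\bar a|\le C(|z|+\sqrt h).
\]
On $B_{2\delta_0}$ we have $a^K\ge\bar a/2$ and $f_j\ge c$, and all concentrations are positive.
\item[(ii)] $|\widehat W^K-\widehat W^\m|\le\big(C(|x|+\sqrt{(K+1)h})\big)^{K+3}$ on $B_{\delta_0}$.
\item[(iii)] The function $\eta=P^{-1}\cA P$ satisfies $|\eta(x)-\eta(0)|\le Ce^{-c_0V}$ on $B_{\delta_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{tailsum}, we have $|\nabla\widehat W-z|\le C(|z|^2+h)$ and $|D_K|\le C(|z|+\sqrt h)$ for $|z|\le\rho$. Since $\widehat W(0,h)=0$, integration along rays and Cauchy's estimates give (i) for small $\delta_0\le\rho/4$. By \eqref{agree}, the series $\nabla w^K-\nabla w^\m$ starts at weight $K+2$. So (ii) follows in the same way, using \eqref{tailsum} with $k_0=K+2$.

For (iii), keep $L$ fixed and replace the variable $h$ by a complex variable $\zeta$ with $|\zeta|\le\tau\rho^2/L$. By Lemma \ref{alg}(iii), $\nabla\widehat W$ and $a^K$ are uniformly bounded for $|z|\le\rho$. As $|\zeta\nu_j|\le\rho/4$ for large $V$, the holomorphic function $\sa(\nabla\widehat W^\m)$ is uniformly bounded for $|z|\le3\rho/4$.

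Let $r(z,\zeta)=\cE(\nabla\widehat W,a)$, with $a=\sa(\nabla\widehat W^\m)$ or $a=a^K$ as appropriate. By Cauchy's estimates, $|r|\le C$ for $|z|\le\rho/2$. By \eqref{formal}--\eqref{tri}, the Taylor series of $r(z,\zeta)-r(0,\zeta)$ has no terms of weight at most $L$. For $|x|\le\rho/4$, the function
\[
t\mapsto r(tx,t^2h)-r(0,t^2h)
\]
is therefore holomorphic and bounded by $C$ for $|t|<2$, and vanishes to order $L+1$ at $t=0$. The Schwarz lemma bounds its value at $t=1$ by $C2^{-L}$. Finally, $\eta(x)=r(x,h)/h$ by \eqref{exact} and \eqref{res}.
\end{proof}

Part (i) gives the Gaussian bounds
\begin{equation}\label{gauss}
e^{-1-0.55V|x|^2}\le P(x)\le e^{1-0.45V|x|^2},\qquad|P(x+iy)|\le e^{1-0.45V|x|^2+0.55V|y|^2}.
\end{equation}

Let $\cG$ be the formal adjoint of $\cA$, that is,
\[
\cG_\m\psi=h^{-1}\sum_jf_j\,[\psi(\cdot+h\nu_j)-\psi],\qquad\cG_K\psi=F\cdot\nabla\psi+h\,a^K:\nabla^2\psi .
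\]
We use the Lyapunov function $\Psi=e^{\theta V|x|^2}$ with $\theta=0.45$. Functions of this type are used in \cite[Lemma 2.2]{blx1}. We have $\Psi(x+h\nu)/\Psi(x)=\exp(2\theta x\cdot\nu+\theta h|\nu|^2)$. Taylor expansion, Lemma \ref{quasi}(i) and \eqref{lyap} give, for both operators,
\begin{equation}\label{drift0}
\begin{aligned}
h\,\Psi^{-1}\cG\Psi&=2\theta\,x\cdot Jx+4\theta^2x^T\bar ax+O(|x|^3+h)\\
&=-0.09\,x^T\bar ax+O(|x|^3+h).
\end{aligned}
\end{equation}
The same expansion holds for $h\Psi\cA_K(\Psi^{-1})=\cE(2\theta x,a^K)$. We decrease $\delta_0$ so that $\delta_0^2\le c_0$ and both expressions are at most $Ch-c|x|^2$ on $B_{\delta_0}$. Then
\begin{equation}\label{drift}
\cG\Psi\le C-\Psi,\qquad\cA_K(\Psi^{-1})\le(C-cV|x|^2)\Psi^{-1}\qquad\text{on }B_{\delta_0}.
\end{equation}

We now fix $\delta\in(0,\delta_0/4]$. Constants, and the threshold for $V$, may depend on $\delta$. The measure $\mathrm dn$ is a constant multiple of $V^N\mathrm dx$.

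\begin{lemma}\label{poisson}
Let $Z=\int_{B_\delta}P\pd n$. Then $cV^{N/2}\le Z\le CV^{N/2}$, and the sum of $P$ over the states in $B_\delta$ equals $Z+O(e^{-cV})$.
\end{lemma}

\begin{proof}
The bounds on $Z$ follow from \eqref{gauss}. Take $\chi\in C_c^\infty(B_\delta)$ with $\chi=1$ on $B_{\delta/2}$. Replacing $P$ by $\chi P$ changes the sum and the integral by $O(e^{-cV})$. By Poisson summation, the sum and the integral of $\chi P$ differ by at most
\[
CV^N\sum_{k\in\mathbb Z^N\setminus\{0\}}\Big|\int\chi Pe^{-i\xi_k\cdot x}\pd x\Big|,
\]
where the frequencies satisfy $|\xi_k|\ge c_1V|k|$ for some $c_1>0$.

Fix $\xi=\xi_k$, and put $\omega=\xi/|\xi|$ and $\sigma=\min(\delta/4,c_1)$. For $0\le s\le\sigma$ let
\[
\Phi(s)=\int\chi(x)P(x-is\omega)e^{-i\xi\cdot(x-is\omega)}\pd x .
\]
By \eqref{gauss}, $|\Phi(\sigma)|\le Ce^{0.55V\sigma^2-\sigma|\xi|}\le Ce^{-0.45\sigma|\xi|}$. Since $P$ is holomorphic, integration by parts gives
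\[
\Phi'(s)=ie^{-s|\xi|}\int(\omega\cdot\nabla\chi)(x)P(x-is\omega)e^{-i\xi\cdot x}\pd x .
\]
On the support of $\nabla\chi$ we have $|x|\ge\delta/2\ge2s$. There $P(x-is\omega)$ and its derivatives of order at most $2N$ are $O(e^{-cV})$. Hence $|\Phi'(s)|\le C|\xi|^{-2N}e^{-cV}$. Summing the resulting bounds on $|\Phi(0)|$ over $k$ proves the lemma.
\end{proof}

\subsection{Stability of local solutions}

We next show that $P/Z$ describes every non-negative solution near $\phi$, whatever happens elsewhere.

\begin{definition}\label{local}
A \emph{local solution} for $\cA_\m$ is a function $\pi\ge0$ on the states that has sum $1$ over $B_\delta$ and satisfies $\cA_\m\pi=-\lambda\pi$ at the states in $B_{4\delta}$, for some $\lambda\ge0$. A local solution for $\cA_K$ is a function $\pi\in C^2(B_{4\delta})$ with $\pi\ge0$, $\int_{B_\delta}\pi\pd n=1$ and $\cA_K\pi=-\lambda\pi$, for some $\lambda\ge0$.
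\end{definition}

After normalisation, this includes every stationary or quasi-stationary distribution that gives mass to $B_\delta$. It also includes the Dirichlet eigenfunctions of Section 3. We write $\langle p,q\rangle$ for $\sum_npq$ in the case of the CME, and for $\int pq\pd n$ otherwise.

We shall use the local maximum principle \cite[Theorem 9.20]{gt}, rescaled by the factor $h$. Suppose that $h\,a^K:\nabla^2g+b\cdot\nabla g+b_0g=f$ in a ball $B'\subset B_{\delta_0}$ with centre $x$ and radius $2h$, where $|b|,|b_0|\le C$. Then
\begin{equation}\label{lmp}
|g(x)|\le C\Big(\int_{B'}|g|^p\pd n\Big)^{1/p}+C\sup_{B'}|f|,\qquad p=1,2 .
\end{equation}

\begin{lemma}\label{apriori}
Every local solution satisfies $\lambda\le Ce^{-4\delta^2V}$, and $\pi\le C\Psi^{-1}$ on $B_{3.4\delta}$.
\end{lemma}

\begin{proof}
Let $B=B_{3.5\delta}$, let $\Psi_*$ be the value of $\Psi$ on $\partial B$, and put $\psi=(\Psi_*-\Psi)_+$. We claim that
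\begin{equation}\label{test}
\langle\cA\pi,\psi\rangle\ge-\langle\pi,1_B\cG\Psi\rangle .
\end{equation}
For the CME, the left side equals $\langle\pi,\cG\psi\rangle$. We have $\psi\ge\Psi_*-\Psi$ with equality in $B$, so $\cG\psi\ge-\cG\Psi$ in $B$. We also have $\psi\ge0$ with equality outside $B$, so $\cG\psi\ge0$ there. For $\cA_K$, Green's formula on $B$ gives \eqref{test}, because the boundary term is a positive multiple of $\int_{\partial B}\pi\,x^Ta^Kx\ge0$.

Combining \eqref{test} with \eqref{drift}, we obtain
\[
\lambda\langle\pi,\psi\rangle+\langle\pi,1_B\Psi\rangle\le C\langle\pi,1_B\rangle .
\]
In particular, $B\setminus B_\delta$ carries at most a fraction $Ce^{-\theta\delta^2V}$ of the mass of $B$. Hence $\langle\pi,1_B\rangle\le2$. Since $\psi\ge\Psi_*/2$ on $B_\delta$, we get $\lambda\le C/\Psi_*\le Ce^{-4\delta^2V}$.

We also get $\langle\pi,1_B\Psi\rangle\le C$, which contains the pointwise bound for the CME. For $\cA_K$, apply \eqref{lmp} to $\pi$ with $p=1$ and $f=0$, noting that $\Psi$ varies by a bounded factor on $B'$.
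\end{proof}

\begin{proposition}\label{rigid}
Every local solution satisfies $\pi=Z^{-1}P\,(1+O(e^{-cV}))$ on $B_\delta$.
\end{proposition}

\begin{proof}
The argument is an energy estimate of Caccioppoli type for $g=\pi/P$. Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_{3\delta}$ and supported in $B_{3.2\delta}$. Then $\cG\chi$ is bounded, and it vanishes unless $3\delta-Ch\le|x|\le3.3\delta$.

\emph{Step 1: the residual is small.} By \eqref{gauss},
\[
|\langle\eta P,\chi\rangle|=|\langle P,\cG\chi\rangle|\le CV^Ne^{-4.05\delta^2V}.
\]
Since $\langle P,\chi\rangle\ge1$ and $4\delta^2\le c_0$, Lemma \ref{quasi}(iii) gives $|\eta|\le Ce^{-4\delta^2V}$ on $B_{4\delta}$.

\emph{Step 2: the energy is small.} Define $\Gamma=\cA(Pg^2)-2g\cA(Pg)+g^2\cA P$. A direct calculation gives, in the two cases,
\begin{align*}
\Gamma_\m(x)&=h^{-1}\sum_j(f_jP)(x-h\nu_j)\,\big(g(x-h\nu_j)-g(x)\big)^2,\\
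\Gamma_K&=2hP\,\nabla g^Ta^K\nabla g .
\end{align*}
Since $\cA(Pg)=-\lambda Pg$ and $\cA P=\eta P$, we have
\[
\langle\Gamma,\chi\rangle=\langle Pg^2,\cG\chi\rangle+\langle Pg^2,(2\lambda+\eta)\chi\rangle .
\]
Lemma \ref{apriori} and \eqref{gauss} give $Pg^2=\pi^2/P\le Ce^{-0.35V|x|^2}$ on $B_{3.4\delta}$. Therefore
\[
\langle\Gamma,\chi\rangle\le CV^Ne^{-3.15\delta^2V}\le Ce^{-3\delta^2V}.
\]

\emph{Step 3: $g$ is nearly constant.} Within distance $O(h)$ of $B_{2\delta}$ we have $P\ge ce^{-2.2\delta^2V}$. For the CME it follows that
\[
|g(x-h\nu_j)-g(x)|\le Ce^{-0.4\delta^2V}
\]
at every state in $B_{2\delta}$. By (A3), each unit step in $n$ is a fixed integer combination of reaction vectors. So any two states in $B_\delta$ are joined inside $B_{2\delta}$ by $O(V)$ steps $\pm h\nu_j$. Hence the oscillation of $g$ on $B_\delta$ is $O(e^{-cV})$.

For $\cA_K$ we get $\int_{B_{2\delta}}|\nabla g|^2\pd n\le CVe^{-0.8\delta^2V}$. Let $\bar g$ be the mean of $g$ on $B_{2\delta}$. By Poincar\'e's inequality, $\int_{B_{2\delta}}|g-\bar g|^2\pd n$ obeys the same bound. Furthermore,
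\[
h\,a^K:\nabla^2g+b\cdot\nabla g=-(\lambda+\eta)g,\qquad b_i=-F_i+2h\,\partial_la^K_{il}-2a^K_{il}\,\partial_l\widehat W .
\]
Here $b$ is bounded. The right side is $O(e^{-3\delta^2V})$ on $B_{2\delta}$, because $g\le Ce^{0.4\delta^2V}$ there. Applying \eqref{lmp} to $g-\bar g$ with $p=2$ shows again that the oscillation of $g$ on $B_\delta$ is $O(e^{-cV})$.

\emph{Step 4: normalisation.} For $x\in B_\delta$ we now have
\[
1=\langle Pg,1_{B_\delta}\rangle=\big(g(x)+O(e^{-cV})\big)\langle P,1_{B_\delta}\rangle .
\]
By Lemma \ref{poisson}, $Zg(x)=1+O(e^{-cV})$.
\end{proof}

\subsection{Estimate of the modelling error}

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $0<\delta\le\delta_0/4$. There are $C,c,V_0>0$, depending only on the network, $\phi$ and $\delta$, such that the following holds for $V\ge V_0$ and $0\le K\le cV$. Put
\[
\varepsilon_K=\Big(\frac{C(K+1)}V\Big)^{(K+1)/2}.
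\]
The matrix $a^K$ is uniformly positive definite on $B_{\delta_0}$. If $\pi_\m$ and $\pi_K$ are any local solutions for $\cA_\m$ and $\cA_K$, then at every state in $B_\delta$,
\begin{align}
|\pi_\m(n)-\pi_K(n)|&\le V^{-N/2}\varepsilon_K\,e^{-V|x|^2/4},\label{abs}\\
\Big|\log\frac{\pi_\m(n)}{\pi_K(n)}\Big|&\le V\Big(C|x|+C\sqrt{(K+1)/V}\Big)^{K+3}.\label{rel}
\end{align}
Moreover $\sum_{B_\delta}|\pi_\m-\pi_K|\le\varepsilon_K$. For $K=\lfloor cV\rfloor$ we have $\varepsilon_K\le e^{-cV/2}$.
\end{theorem}

\begin{proof}
Positive definiteness is part of Lemma \ref{quasi}(i). Put $y=\sqrt V|x|$. By Lemma \ref{quasi}(ii),
\begin{equation}\label{logP}
|\log(P_\m/P_K)|\le h^{(K+1)/2}\big(C(y+\sqrt{K+1})\big)^{K+3}.
\end{equation}
Maximising over $y$ gives
\[
(y+\sqrt{K+1})^{K+3}e^{-y^2/5}\le(C(K+1))^{(K+3)/2}.
\]
The surplus factor $K+1\le2^{K+1}$, and any factor $C^{K+3}$, can be absorbed by increasing the constant in $\varepsilon_K$. Now use $|P_\m-P_K|\le\max(P_\m,P_K)\,|\log(P_\m/P_K)|$ and \eqref{gauss}. This gives
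\[
|P_\m-P_K|\le\varepsilon_Ke^{-y^2/4},\qquad|Z_\m-Z_K|\le CV^{N/2}\varepsilon_K .
\]
Both $Z_\m$ and $Z_K$ are comparable to $V^{N/2}$. Proposition \ref{rigid} therefore yields, for some $c_2>0$,
\begin{align*}
|\pi_\m-\pi_K|&\le C(\varepsilon_K+e^{-c_2V})V^{-N/2}e^{-y^2/4},\\
|\log(\pi_\m/\pi_K)|&\le|\log(P_\m/P_K)|+C(\varepsilon_K+e^{-c_2V}).
\end{align*}

Let $t=(K+1)/V$. If $c$ is small and $V$ is large, then $K\le L-3$ and $t\log(1/t)\le c_2$. Hence $e^{-c_2V}\le t^{(K+1)/2}$, and the exponential terms are absorbed. Together with \eqref{logP}, this proves \eqref{abs} and \eqref{rel}. Summing \eqref{abs} and increasing $C$ gives the $\ell^1$ bound. The last claim follows after decreasing $c$ so that $2Cc\le1/e$.
\end{proof}

\begin{remark}
For fixed $K$, the relative error tends to zero in the range $|x|=o(V^{-1/(K+3)})$. For $K=\lceil A\log V\rceil$ with $A>1$ fixed, the right side of \eqref{rel} is at most $V^{1-A}$ when $|x|<\min(\delta,1/(6C))$ and $V$ is large. A correction of logarithmic degree therefore reproduces exponentially small probabilities on a fixed ball, with vanishing relative error.
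\end{remark}

\subsection{Systems with vanishing third moments}

Define the cubic form $T(p)=\sum_jf_j(0,0)(\nu_j\cdot p)^3$. The part of weight one in \eqref{afun} gives, in the original coordinates,
\begin{equation}\label{D1}
D_1=\frac16\sum_jf_j(0,0)\,(\nu_j^T\Sigma^{-1}x)\,\nu_j\nu_j^T=\frac1{36}(\nabla^2T)(\Sigma^{-1}x).
\end{equation}

\begin{theorem}\label{third}
In the setting of Theorem \ref{main}, let $E_V=\max_{B_\delta}|\pi_\m(n)-\pi_0(n)|$ be the error of the uncorrected CFPE. If $T\equiv0$, then $E_V\le CV^{-(N+2)/2}$. Otherwise $cV^{-(N+1)/2}\le E_V\le CV^{-(N+1)/2}$ for large $V$.
\end{theorem}

\begin{proof}
If $T\equiv0$, then $D_1=0$ and $\cA_0=\cA_1$. Both upper bounds thus follow from Theorem \ref{main}.

Suppose $T\not\equiv0$, and put $\Delta=W_3^0-W_3^\m$. At weight $3$ and $h=0$, formula \eqref{split} gives
\[
(Hx)\cdot\nabla\Delta(x,0)=x^TD_1x=T(x)/6 .
\]
So the polynomial $\Delta(\cdot,1)$ is not constant. At the states $x=\sqrt h\,y$ with $|y|\le1$, Proposition \ref{rigid} and \eqref{tailsum} give
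\[
\log(\pi_\m/\pi_0)=\log(Z_0/Z_\m)+\sqrt h\,\Delta(y,1)+O(h).
\]
These points $y$ become dense in the unit ball as $h\to0$. Hence the left side has modulus at least $c\sqrt h$ at one of them. Both $\pi_\m$ and $\pi_0$ are comparable to $V^{-N/2}$ there, and the lower bound follows.
\end{proof}

\begin{remark}
Detailed balance implies $T\equiv0$, since opposite reactions cancel. The condition $T\equiv0$ is weaker. For example, if every reaction changes a single copy number by $\pm1$, then $T(p)=\sum_iF_i(0,0)p_i^3=0$. This covers the usual transcription-translation models.
\end{remark}

\section{Artificial boundary error}

Let $\Omega$ be a box or a smooth domain with $B_{4\delta}\subset\Omega\subset B_{\delta_0}$. Such a box exists when $\delta$ is small. The operator $\cA_K$ has a positive principal eigenfunction $q_K\in C^2(\Omega)\cap C(\overline\Omega)$ that vanishes on $\partial\Omega$; see \cite{bnv}. Its eigenvalue $-\lambda$ is negative, because the adjoint $\cG_K$ has no term of order zero. We normalise $\int q_K\pd n=1$ and extend $q_K$ by zero.

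\begin{theorem}\label{dir}
Assume (A1)--(A3). Let $\mu$ be a stationary distribution of the reaction network, and suppose that its mass $t_V$ outside $B_\delta$ is less than $1$. For $V\ge V_0$ and $0\le K\le cV$, with constants as in Theorem \ref{main} suitably adjusted, we have $\lambda\le e^{-cV}$ and
\[
\sup_{n\in\mathbb N^N}|\mu(n)-q_K(n)|\le V^{-N/2}\varepsilon_K+t_V,\qquad\sum_{n\in\mathbb N^N}|\mu(n)-q_K(n)|\le\varepsilon_K+2t_V .
\]
\end{theorem}

\begin{proof}
Let $\pi_K$ be the multiple of $q_K$ with integral $1$ on $B_\delta$. It is a local solution, so Lemma \ref{apriori} bounds $\lambda$. By \eqref{drift}, $(\cA_K+\lambda)\Psi^{-1}<0$ on $\Omega\setminus B_\delta$. At a positive interior maximum of $g=\pi_K\Psi$ in this set, we would have
\[
0=(\cA_K+\lambda)(g\Psi^{-1})\le g\,(\cA_K+\lambda)\Psi^{-1}<0,
\]
which is impossible. Now $g=0$ on $\partial\Omega$, and $g\le C$ on $\partial B_\delta$ by Lemma \ref{apriori}. Hence $\pi_K\le C\Psi^{-1}$ throughout $\Omega$.

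The supremum, sum and integral of $\pi_K$ outside $B_\delta$ are therefore $O(e^{-cV})$. So $q_K$ differs from $\pi_K1_{B_\delta}$ by $O(e^{-cV})$ in both $\ell^\infty$ and $\ell^1$. Next, $\pi_\m=\mu/(1-t_V)$ is a local solution. The distribution $\mu$ differs from $\pi_\m1_{B_\delta}$ by at most $t_V$ in $\ell^\infty$, and by $2t_V$ in $\ell^1$. Apply Theorem \ref{main}, and absorb the exponential terms as in its proof.
\end{proof}

The term $t_V$ cannot be dropped in general, since the stationary mass may sit at another attractor. The next proposition uses standard arguments and a drift condition of the type studied in \cite{gupta,grunberg}. Here $\nu_j$ denotes the original integer vector, and $o_j$ is the order of reaction $j$.

\begin{proposition}\label{tail}
Assume (A1)--(A3) and mass-action kinetics. Suppose that every solution of the rate equation in $[0,\infty)^N$ converges to $\phi$. Suppose also that there are $b\in(0,\infty)^N$ and $C_1,C_2>0$ such that $b\cdot\nu_j\le0$ whenever $o_j\ge2$, and
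\[
\sum_{o_j\le1}(b\cdot\nu_j)\alpha_j(n)\le C_1V-C_2\,b\cdot n\qquad\text{for all }n\text{ and }V .
\]
Then $t_V\le Ce^{-cV}$ for every stationary distribution. Consequently Theorem \ref{dir} holds without the terms $t_V$.
\end{proposition}

\begin{proof}
Let $U=e^{s\,b\cdot n}$ with $s>0$ small and fixed. Reactions of order at least two contribute non-positively to $\cG_\m U$. The others have total propensity at most $C(V+b\cdot n)$. Using $e^t-1\le t+t^2$ for $|t|\le1$, we get
\[
\cG_\m U\le s\big(CV-\tfrac12C_2\,b\cdot n\big)U\le e^{C_3V}-U
\]
for some $C_3$. Test the CME with the finitely supported function $(U_*-U)_+$, as in \eqref{test}, and let $U_*\to\infty$. This gives $\sum_n\mu U\le e^{C_3V}$. Hence $\mu(b\cdot n>C_4V)\le e^{-V}$ for $C_4=(C_3+1)/s$.

By (A2) and compactness, there is a time $t_0$ at which all solutions of the rate equation starting in $\{\xi\ge0:b\cdot\xi\le C_4\}$ lie in $\phi+B_{\delta/2}$. We use the exponential form of the law of large numbers \cite[Theorem 4.2]{darling}. Uniformly over these starting points, the scaled chain deviates from the solution by $\delta/2$ before time $t_0$ with probability at most $Ce^{-cV}$. Stationarity gives $t_V\le e^{-V}+Ce^{-cV}$. This term is absorbed as before.
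\end{proof}

\section{Tensor-structured approximation}

Take a grid $\{0,\dots,2^l-1\}^N$ of copy numbers that contains the states in $B_\delta$. List the binary digits of $n_1$, then those of $n_2$, and so on. The QTT ranks of a tensor on this grid are the ranks of the matrices obtained by cutting this list into a row index and a column index \cite{oseledets}. We combine Proposition \ref{rigid} with the well-known fact that polynomials have small ranks.

\begin{proposition}\label{qtt}
Assume (A1)--(A3), and let $\pi_\m$ be a local solution for $\cA_\m$. For large $V$ and $e^{-cV}\le\epsilon\le1/3$, there is a tensor within $\ell^1$ distance $\epsilon$ of $\pi_\m1_{B_\delta}$ whose QTT ranks are at most $C(\log(1/\epsilon))^{\lceil N/2\rceil}$. The constant does not depend on $V$ or $l$.
\end{proposition}

\begin{proof}
Put $\ell=\log(1/\epsilon)$ and $r=A\sqrt{\ell h}$. Let $\mathcal Q$ be a box, parallel to the copy-number axes, with $B_r\subset\mathcal Q\subset B_{\kappa r}$, where $\kappa$ depends only on the network. By \eqref{gauss} and Proposition \ref{rigid}, we can fix $A$ so large that the mass of $\pi_\m$ in $B_\delta\setminus\mathcal Q$ is at most $\epsilon/3$. For small $c$ we have $2\kappa r\le\delta$, and replacing $\pi_\m$ by $P_\m/Z_\m$ costs at most $\epsilon/3$.

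On the complex ball of radius $2\kappa r$ we have $|P_\m|\le e^{C\ell}$. So the Taylor polynomial of $P_\m$ of degree $d$ has error at most $2^{-d}e^{C\ell}$ on $\mathcal Q$. The box contains at most $C(\ell V)^{N/2}$ states, and $Z_\m\ge cV^{N/2}$. Some $d\le C\ell$ therefore makes the remaining error at most $\epsilon/3$.

The approximation is $1_{\mathcal Q}$ times a polynomial of degree at most $d$. A cut in the digits of $n_i$ writes $n_i=n_i'+n_i''$. The polynomial then depends on $i$ row variables and $N-i+1$ column variables, so its rank is at most $(d+1)^{\min(i,N-i+1)}\le(d+1)^{\lceil N/2\rceil}$. The factor $1_{\mathcal Q}$ has rank at most $3$, since an interval partly covers at most two dyadic blocks of a given length. The rank of an entrywise product is at most the product of the ranks.
\end{proof}

\section{Illustrations}

\subsection{1-D birth-death process}

Consider $\emptyset\rightleftharpoons X$ with unit rate constants. Its stationary distribution $\mu$ is Poisson with mean $V$. Here $\phi=\Sigma=1$, $F=-x$ and $a^0=1+x/2$. Table \ref{tab} gives
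\[
W_3=-\frac{x^3}6+\frac{hx}2,\qquad D_1=0,\qquad D_2=\frac{h-x^2}{12}.
\]
Adding $D_2$ lowers the pointwise error from $O(V^{-3/2})$ to $O(V^{-2})$.

At $h=0$, equation \eqref{formal} reads $a^\m u^2=xu$. By \eqref{afun} this is
\[
(e^u-1)+(1+x)(e^{-u}-1)=0 .
\]
Hence $u=\log(1+x)$, and
\[
a^\m(x,0)=\frac x{\log(1+x)}=\int_0^1(1+x)^s\pd s=\sum_kG_kx^k,\qquad G_k=\int_0^1\binom sk\pd s .
\]
This is the logarithmic mean of the two rates, as in \cite{hanggi}. No $G_k$ vanishes, because its integrand has constant sign on $(0,1)$.

We use this to bound from below the error of any diffusion coefficient of degree $K$. As in \cite{bdf}, we consider the stationary densities with zero flux,
\begin{equation}\label{zeroflux}
q(x)=\frac\kappa{a(x)}\exp\Big(-V\int_0^x\frac{s\pd s}{a(s)}\Big),\qquad\kappa>0 .
\end{equation}

\begin{proposition}\label{lower}
Fix $K\ge1$ and $\Lambda>1$. There are $c_*,V_*>0$, depending on $K$, $\Lambda$ and $\delta$, with the following property. Let $V\ge V_*$, and let $a$ be any polynomial of degree at most $K$ with $1/\Lambda\le a\le\Lambda$ on $B_{4\delta}$. Then every function \eqref{zeroflux} satisfies
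\[
\max_{B_\delta}|\mu(n)-q(n)|\ge c_*V^{-(K+2)/2}.
\]
\end{proposition}

\begin{proof}
In this proof constants may depend on $K$ and $\Lambda$. Let $q_*$ be the local solution of the form \eqref{zeroflux} with coefficient $a^{K+1}$. The Poisson mass outside $B_\delta$ is exponentially small, so Theorem \ref{main} gives $|\mu-q_*|\le CV^{-(K+3)/2}$ at the states in $B_\delta$.

Put $y=x/\sqrt h$, and regard $p=\sqrt Vq$, $p_*=\sqrt Vq_*$, $b=a$ and $b_*=a^{K+1}$ as functions of $y$. Let $\epsilon$ be the maximum of $|p-p_*|$ over the states with $|y|\le1$. It suffices to prove $\epsilon\ge ch^{(K+1)/2}$, so we may assume $\epsilon\le1$.

The function $p_*$ converges uniformly on $[-1,1]$ to the standard normal density $\gamma$. The coefficients of $a$ are bounded, by equivalence of norms on polynomials of degree at most $K$. We have
\[
(bp)'=-yp,\qquad(b_*p_*)'=-yp_* .
\]
Since $p$ is bounded at one state, these equations show that $p$ and $p_*$ have uniformly bounded derivatives of each order on $[-1,1]$. They also give, for $\psi\in C_c^\infty(-1,1)$,
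\begin{equation}\label{dual}
\int p_*(b_*-b)\psi'\pd y=\int(p-p_*)(b\psi'-y\psi)\pd y .
\end{equation}

The functions $(y^k\gamma)'$, $0\le k\le K+1$, are linearly independent on $(-1,1)$. So there are $\psi_0,\dots,\psi_{K+1}\in C_c^\infty(-1,1)$ for which the matrix $(\int y^k\gamma\psi_l'\pd y)_{k,l}$ is the identity. For small $h$, a linear combination $\psi$ of them with bounded coefficients therefore satisfies
\[
\int y^kp_*\psi'\pd y=0\quad(k\le K),\qquad\int y^{K+1}p_*\psi'\pd y=1 .
\]
The left side of \eqref{dual} is then the coefficient of $y^{K+1}$ in $b_*$, namely $G_{K+1}h^{(K+1)/2}$.

The integrand on the right has compact support and bounded derivatives of each order. By Poisson summation, the integral differs by $O(h^{K+1})$ from its Riemann sum over the states, which have mesh $\sqrt h$. Thus $|G_{K+1}|h^{(K+1)/2}\le C\epsilon+Ch^{K+1}$, and the claim follows.
\end{proof}

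The coefficient $a^K$ has degree $K$ and attains the order $V^{-(K+2)/2}$ by Theorem \ref{main}. For this network, no uniformly elliptic coefficient of the same degree gives a better power of $V$, even if its coefficients depend on $V$.

\subsection{An irreversible isomerization chain}

Consider $\emptyset\to X_1\to\dots\to X_N\to\emptyset$ with $N\ge2$ and unit rate constants. Then $\phi=(1,\dots,1)$, $\Sigma=I$, and
\[
T(p)=p_1^3+\sum_{i=1}^{N-1}(p_{i+1}-p_i)^3-p_N^3 .
\]
This form contains the monomial $3p_1^2p_2$. By Theorem \ref{third}, the error of the CFPE has exact order $V^{-(N+1)/2}$. The first correction, $D_1=\frac16\sum_j(\nu_j\cdot x)\nu_j\nu_j^T$, is tridiagonal and linear in $x$, and it gives the error $O(V^{-(N+2)/2})$. Proposition \ref{tail} applies with $b_i=N+1-i$, so the upper bounds hold on the whole state space.

\section{Discussion}

The orders $V^{-(N+1)/2}$ and $V^{-(N+2)/2}$ found in \cite{liao} come from the choice of diffusion matrix, and not from the use of a second-order equation. Under (A1)--(A3), each degree of the correction gains a factor $V^{-1/2}$ in the error bound near the equilibrium. The gain continues until the error is exponentially small. For mass-action kinetics the corrected operator still has polynomial coefficients, so it remains a finite sum of tensor products.

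The analysis has several limits. The constants and the threshold $V_0$ are not explicit, and we have not tracked their dependence on $N$. For a multistable network, Theorem \ref{main} gives the shape of the distribution near each stable equilibrium, but not the relative weights of the peaks. Limit cycles and time-dependent solutions are not covered. Finally, the lower bound of Proposition \ref{lower} is one-dimensional. In higher dimensions many diffusion matrices share a stationary density, and this freedom might allow corrections of lower degree.

\end{document}
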